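# Deterministic Scaling for Weighted Bipartite Matching in $\tilde O(m+n^{1+o(1)})$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A deterministic scaling algorithm for weighted matching is given. Consider a bipartite graph with $n$ vertices, $m$ edges and integral weights of magnitude at most $N$. The algorithm finds a maximum weight matching, or a maximum weight complete matching, in $O((m\log^c n+n^{1+o(1)})\log N)$ time, where $c$ is a constant. This is within a polylogarithmic factor of linear when $m\ge n^{1+\epsilon}$, for any fixed $\epsilon>0$. The best previous deterministic bound is $m^{1+o(1)}\log N$. Near-linear time had been achieved only with randomization (Wice). The result extends to the transportation problem and to minimum cost flow with vertex capacities, for integral data and with polylogarithmic dependence on the numbers. It does not improve the known bounds for the sparsest graphs, or for flow with general edge capacities.

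## 1. Introduction.

The input to the *weighted matching problem* is a bipartite graph whose edges have integral weights. We write $n$ for the number of vertices, $m$ for the number of edges, and $N\ge2$ for a bound on the magnitude of the weights. A machine word holds $O(\log nN)$ bits. The notation $\tilde O$ suppresses fixed powers of $\log n$ and of the bit length of the input numbers.

Gabow (1984) solved this problem deterministically in $O(n^{3/4}m\log N)$ time, by scaling the weights. Figure 1 shows some of the later progress. Interior point methods with dynamic data structures reached $m^{1+o(1)}\log N$ time, first with randomization and then without. The factor $m^{o(1)}$ in these bounds exceeds every power of $\log m$. Recently Wice (2026) replaced it by a polylogarithmic factor, using a randomized algorithm. To my knowledge the closest deterministic result of that kind is the $\tilde O(n^2)$ bound of Bernstein et al. (2025), which is for unweighted matching.

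| Source | Time | Deterministic |
|---|---|---|
| Gabow, 1984 | $O(n^{3/4}m\log N)$ | yes |
| Gabow and Tarjan, 1989 | $O(n^{1/2}m\log nN)$ | yes |
| van den Brand et al., 2020 | $\tilde O(m+n^{3/2})$ | no |
| Chen et al., 2022 | $m^{1+o(1)}\log N$ | no |
| van den Brand et al., 2023 | $m^{1+o(1)}\log N$ | yes |
| Wice, 2026 | $\tilde O(m+n)$ | no |
| Theorem 3.1 | $O((m\log^c n+n^{1+o(1)})\log N)$ | yes |

Figure 1. Algorithms for weighted bipartite matching.

This paper gives a deterministic algorithm in which the subpolynomial factor multiplies only $n$. The time is near-linear when $m\ge n^{1+\epsilon}$. For $m=O(n)$ nothing is gained, and the algorithm is never asymptotically faster than Wice's up to logarithmic factors. The improvement is over the deterministic bounds.

The plan of a scale is due to Wice. A fixed family of cuts supplies coordinates in which the desired change of dual variables has small $\ell_1$ norm. An accelerated first-order method then finds the change. Wice uses randomization both in the first-order method and in finding the cuts. Each use needs a replacement.

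The first replacement is a deterministic solver for sparse systems of inequalities. Its time is near-linear in the $\ell_1$ norm of a solution. It simulates a damped motion in which every coordinate is updated on its own clock, and the damping pays for the errors caused by out-of-date values.

The second replacement concerns the cuts. The known deterministic tools for finding them have subpolynomial overhead, so we can afford them only on $\tilde O(n)$ edges. For the same reason we cannot afford a cut sparsifier. Instead we construct a sparse *fractional matching* that dominates the current one on every cut, up to a polylogarithmic factor. No bound in the other direction is needed, because linear programming duality takes its place.

Section 2 presents the solver and constructs families of cuts on sparse graphs. Section 3 constructs the sparse fractional matching and gives the matching algorithm. Section 4 treats transportation and flow problems.

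## 2. Deterministic tools.

This section gives two subroutines that do not depend on matching. Three published results are used here and in Section 3. All three are deterministic.

*Expander decomposition* (Chuzhoy, 2023). Let a simple graph have at most $k$ vertices and edges, and let $\gamma\ge1/\log^{O(1)}k$. In $k^{1+o(1)}$ time the vertices can be partitioned so that at most a fraction $\gamma$ of the edges join different parts, and every part induces a connected subgraph of conductance at least $1/\log^{O(1)}k$.

*Maximum flow* (van den Brand et al., 2023). In a network of size $k$ with $\ell$-bit integral capacities, an integral maximum flow and a minimum cut can be found in $k^{1+o(1)}\ell^{O(1)}$ time.

*Dynamic trees* (Sleator and Tarjan, 1983). We need two standard applications.

(*a*) Given an integral flow of value at most $k$ in a network of size $k$, the ends of the paths in a decomposition into unit paths can be listed in $O(k\log k)$ operations.

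(*b*) Given nonnegative values and arbitrary costs on the $k$ edges of a bipartite multigraph, $O(k\log k)$ operations produce nonnegative values that are supported on a forest, have the same sum at every vertex, and cost no more. (Insert the edges one at a time. When a cycle closes, alternately add and subtract around it, in a direction that does not raise the cost, until a value vanishes. See also Assadi et al., 2022.) We call this *reducing to a forest*.

### 2.1. Sparse systems of inequalities.

Consider a rational system $Av\le c$. The entries of $A$ have magnitude at most 1, and each row and column has at most $d$ nonzeros. We are given a number $R\ge2$ that bounds the number of rows plus columns, the norm $\|c\|_1$, and the norm $\|v^*\|_1$ of some unknown solution $v^*$. Let $0<\epsilon<1$. This section shows how to satisfy every inequality to within $\epsilon$, in $R\,(d\epsilon^{-1}\log R)^{O(1)}$ time.

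The underlying motion is a form of accelerated mirror descent (Krichene et al., 2015; Allen-Zhu and Orecchia, 2017). Stored tangents and the function $E$ below also appear in (Wice, 2026), where the tangents are refreshed at random. Here both rows and columns are damped, which makes a deterministic schedule possible.

Let $M=\lceil100R\lg R\rceil$. Let $T$ be the least power of two with $T\ge2(\lg M+1)/\epsilon$, and let $\eta=1/(64d^2T)$. Let $\gamma$ be the largest power of two with $\gamma\le\eta/(12d^2M^2)$. Round the entries of $A$ toward zero to multiples of $\gamma$. Replace each $c_j$ by $c_j+\gamma R$, rounded up to a multiple of $\gamma$. Then $v^*$ is still a solution, and $\|c\|_1\le M$.

For $p\ge0$ let $E(p)$ interpolate $2^p-1$ linearly between consecutive integers. An *index* is a row or a column. For a row $j$ put $E_j(p)=E(\max(p,0))$. For a column $i$ put $E_i(p)=\operatorname{sign}(p)E(|p|)$.

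Each index $a$ has a *level* $p_a$ and a *recorded level* $\hat p_a$, both initially 0. Its *value* is $E_a(\hat p_a)$ and its *mass* is $\kappa_a=1+|E_a(\hat p_a)|$. Let $z$ be the vector of column values and $\lambda\ge0$ the vector of row values. Define

$$r=Az-c,\qquad g=A^{\mathsf T}\lambda,\qquad q=\max(r,-\lambda),$$

where the maximum is taken in each coordinate. The levels, and a vector $X$ that is initially 0, move with the velocities

$$\dot X=z-g,\qquad \dot p_{\rm rows}=r-Ag,\qquad \dot p_{\rm columns}=-g-A^{\mathsf T}q .$$

So at time $t$ the row levels are $AX-tc$.

To *refresh* index $a$ is to set $\hat p_a$ to $p_a$, rounded to a multiple of $\gamma$. This is done at the first time that is a multiple of $\gamma$ and at which either $|p_a-\hat p_a|\ge\eta/2$, or time $\eta/(2\kappa_a)$ has passed since the last refresh of $a$. (Time 0 counts as a refresh.) Simultaneous refreshes are done one after another. At time $T$ the algorithm returns $v=X/T$.

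**Lemma 2.1.** The vector $v$ satisfies each given inequality to within $\epsilon$. It is computed in $R\,(d\epsilon^{-1}\log R)^{O(1)}$ time, and its entries are dyadic rationals of $O(\log(Rd/\epsilon))$ bits.

**Proof.** The main claim is that the total mass never exceeds $M$. To prove it, consider the run up to and including the first refresh that violates the claim, or the whole run if there is none.

While the levels move, $\|g\|_1\le dM$ and $\|q\|_1\le\|r\|_1\le2dM$. Hence the speeds of the levels sum to at most $6d^2M$. By the choice of $\gamma$, we always have $|p_a-\hat p_a|\le\eta$, and consecutive refreshes of $a$ are at most $\eta/\kappa_a$ apart. A refresh of the first kind needs the level to travel at least $\eta/4$. One of the second kind needs $\int\kappa_a\,dt\ge\eta/2$. So there are at most $26d^2MT/\eta$ refreshes.

Let $P_a(p)=\int_0^pE_a$, a nonnegative convex function. The definition of $E$ gives three facts.

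(*i*) Within distance 1 of $\hat p_a$ the slope of $E_a$ is at most $2\kappa_a$. In particular a refresh at most triples a mass.

(*ii*) $P_a(\hat p_a)\ge\kappa_a/2-1$. (For $p\ge1$, $\int_0^pE\ge E(p-1)=(1+E(p))/2-1$.)

(*iii*) $\hat p_j\le\lg\kappa_j$ for a row, and $|\hat p_i|\le\lg\kappa_i$ for a column.

Define the potential

$$\Phi=\sum_a\bigl(P_a(\hat p_a)+E_a(\hat p_a)(p_a-\hat p_a)\bigr)-v^*\cdot p_{\rm columns}.$$

Initially $\Phi=0$. Since $\lambda+q\ge0$ and $A(z-v^*)\ge r$, between refreshes

$$\dot\Phi=\lambda\cdot(r-Ag)-(\lambda+q)\cdot A(z-v^*)\le-D,\qquad\text{where } D=\|g\|_2^2+q\cdot r .$$

If $q_j\ne r_j$ then $r_j<q_j=-\lambda_j$. Therefore

$$D=\|g\|_2^2+\|q\|_2^2+\sum_j\lambda_j|r_j-q_j| .$$

Next we bound the increase of $\Phi$ at refreshes. Write the velocity of $p_a$ as $f_a+l_a$, where $l_j=r_j-q_j$ for a row and $l_i=0$ for a column. Then $f$ consists of $q-Ag$ and $-g-A^{\mathsf T}q$. The cross terms in $\|f\|_2^2$ cancel, and $\|A\|_2\le d$. Also $|r_j-q_j|\le|r_j|$. Thus

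$$\|f\|_2^2\le2d^2D,\qquad \sum_a\kappa_a|l_a|\le D+2dM. \tag{1}$$

Consider a refresh of $a$, and let $e=p_a-\hat p_a$ just before it. The term of $a$ in $\Phi$ is a tangent to $P_a$, evaluated at $p_a$. The new tangent lies below $P_a$. By (*i*) the old one is within $\kappa_ae^2$ of $P_a$. So $\Phi$ rises by at most $\kappa_ae^2$.

Let $F$ and $F'$ be the integrals of $f_a$ and $l_a$ since the previous refresh of $a$. Then $|e|\le|F|+|F'|+\gamma$ and $|e|\le\eta$. Hence $e^2\le(e^2+F^2)/2+\eta|F'|+\eta\gamma$. The interval has length at most $\eta/\kappa_a$, so the Cauchy-Schwarz inequality gives

$$\kappa_ae^2\le\eta\int\bigl(f_a^2+2\kappa_a|l_a|\bigr)dt+2\eta\gamma M .$$

Sum over all refreshes and apply (1). The total rise is at most

$$\eta(2d^2+2)\int D\,dt+4\eta dMT+52\gamma d^2M^2T\le\int D\,dt+M/16+1 .$$

Consequently $\Phi\le M/16+1$ throughout.

Suppose a refresh brings the total mass above $M$. It is then at most $3M$. By (*ii*) the term of $a$ in $\Phi$ is at least $\kappa_a/4-1$. By (*iii*) each column level has magnitude at most $\lg3M+1$. Hence $\Phi\ge M/4-R(\lg3M+2)$. This exceeds $M/16+1$ by the choice of $M$. The contradiction proves the claim.

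Now (*iii*) shows that the row levels at time $T$ are at most $\lg M+1$. So $v$ satisfies the rounded system to within $\epsilon/2$. Since $\|v\|_1\le2dM$, undoing the rounding adds an error of at most $\gamma(R+1+2dM)\le\epsilon/2$.

For the implementation, store each level and each entry of $X$ as a linear function of time. Keep the next refresh time of each index in a heap. A refresh changes one value, and so changes $O(d^2)$ velocities and refresh times. Recorded levels and values are multiples of $\gamma$, velocities are multiples of $\gamma^3$, and levels and entries of $X$ are multiples of $\gamma^4$. So the simulation is exact on short numbers. The time bound follows from the bound on refreshes. ∎

### 2.2. Families of cuts.

For a vertex set $S$, let $\partial S$ be the set of edges with exactly one end in $S$. A function applied to a set denotes its sum over the set.

Consider a connected undirected graph with positive capacities $a$. A family $\mathcal C$ of vertex sets is an *$h$-family* if each vertex lies in at most $h$ sets, and every $S\subseteq V$ can be written as

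$$\mathbf 1_S=\sum_{C\in\mathcal C}\alpha_C\mathbf 1_C\qquad\text{with}\qquad\sum_C|\alpha_C|\,a(\partial C)\le h\,a(\partial S).$$

This is a congestion approximator in the sense of Sherman (2013). Our families contain $V$. We use two consequences of the definition.

(A) Every function $\pi$ on $V$ can be written as $\sum\alpha_C\mathbf 1_C$, with $\sum|\alpha_C|a(\partial C)\le h\sum_{ij}a_{ij}|\pi_i-\pi_j|$. To see this, apply the definition to the level sets of $\pi$.

(B) If a function $\rho$ on $V$ has $|\rho(C)|\le\xi\,a(\partial C)$ for all $C\in\mathcal C$, then $|\rho(S)|\le\xi h\,a(\partial S)$ for all $S$.

This section constructs an $h$-family with polylogarithmic $h$, deterministically and in almost-linear time. The construction combines known ideas. We give the proofs because this exact form is needed.

The first tool is a version with many parts of the cut-matching game of Khandekar et al. (2007). The entropy argument is theirs. The game has $k\ge2$ *tokens* and a parameter $\beta=\Omega(1/\log k)$. In each round we present a partition of the tokens. An opponent either stops the game, or returns at least $\beta k$ disjoint pairs of tokens, each pair joining different parts. Let $W$ be the multigraph of all pairs returned so far.

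**Lemma 2.2.** There is a deterministic strategy, using $k^{1+o(1)}$ time per round, that forces the game to stop in $O(\beta^{-1}\log k)$ rounds. Each partition it presents satisfies, for every set $S$ of tokens,

$$\sum_{\text{parts }P}\min(|P\cap S|,|P-S|)\le(\log k)^{O(1)}\,|\partial_WS| . \tag{2}$$

**Proof.** Let $r=8\beta^{-1}\ln k$. While at most $r$ matchings have been returned, $W$ has at most $rk/2$ edges, each of multiplicity at most $r$. Present an expander decomposition of the underlying simple graph, with $\gamma=\beta/(4r^2)$. Then (2) holds, and at most $\beta k/8$ edges of $W$ join different parts.

For the analysis give each token a probability distribution on the tokens, initially concentrated on itself. When a pair is returned, replace both of its distributions by their average.

Fix the current partition. The *foreign mass* of a token is the probability that it assigns to other parts. Replay the earlier rounds. A pair inside a part preserves the total foreign mass, and any other pair raises it by at most 1. So the total is at most $\beta k/8$, and at most $\beta k/2$ tokens have foreign mass above $1/4$.

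Hence if the opponent continues, at least $\beta k/2$ of the new pairs have distributions at $\ell_1$ distance at least 1. By Pinsker's inequality, averaging such a pair raises the total entropy by at least $1/4$. No pair lowers it. The total entropy is at most $k\ln k$, so at most $r$ matchings are ever returned. ∎

For the rest of this section the graph has $n$ vertices and $m_0$ edges. Its capacities are integers of at most $\ell$ bits, where $\ell\ge\lg(m_0+n)$. The next lemma separates many parts with logarithmically many minimum cuts, a device of Li and Panigrahi (2020).

**Lemma 2.3.** Let $\phi\ge0$ be a nonzero integral function on $V$, with $O(\ell)$-bit values. In $m_0^{1+o(1)}\ell^{O(1)}$ time one can find a partition $\mathcal Q$ of $V$ and a function $\phi'$, $0\le\phi'\le\phi$, with the following properties.

(*i*) If $F$ is the set of edges joining different parts, then $a(F)+(\phi-\phi')(V)\le\phi(V)/50$.

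(*ii*) For every $S\subseteq V$, some union $S'$ of parts has $\phi'(S\oplus S')\le h_0\,a(\partial S)$. Here $1\le h_0\le\ell^{O(1)}$.

**Proof.** Let $\theta=\phi(V)/(100(m_0+n))$. Place $\lfloor\phi(v)/\theta\rfloor$ tokens at each vertex $v$, for a total of $k$. Give each edge $e$ the capacity $\lfloor a_e/\theta\rfloor$. Play the game with $\beta=1/(100\lceil\lg k\rceil)$, against the following opponent.

Number the parts, using $\lceil\lg k\rceil$ bits. For each bit position find a maximum flow, where tokens with bit 0 are unit sources and tokens with bit 1 are unit sinks. If one of these flows has value at least $\beta k$, return the pairs of tokens joined by its paths. A vertex set $S$ separates at most $a(\partial S)/\theta$ of these pairs. Otherwise stop.

When the game stops, each bit position has a minimum cut of capacity less than $\beta k$. Give each vertex the label whose bits record its sides of these cuts, with 0 for the source side. Let $\mathcal Q$ group the vertices by label. Call a token *good* if the number of its part equals the label of its vertex. Let $\phi'(v)$ be $\theta$ times the number of good tokens at $v$.

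The number of tokens that are not good, plus the rounded capacity of $F$, is at most the total capacity of the cuts. This is at most $k/100$. Multiply by $\theta$, and add the rounding loss of at most $(m_0+n)\theta$. This gives (*i*).

For (*ii*) let $S'$ consist of the vertices whose label numbers a part having more than half of its tokens in $S$. Each good token in $S\oplus S'$ is counted on the left side of (2). Also $\theta|\partial_WS|\le O(\log^2k)\,a(\partial S)$. This gives (*ii*). ∎

These partitions are assembled from the bottom up, along the lines of Li, Rao and Wang (2025) and Fleischmann et al. (2025).

**Lemma 2.4.** An $h$-family with $h=\ell^{O(1)}$ can be found deterministically in $m_0^{1+o(1)}\ell^{O(1)}$ time.

**Proof.** We build partitions $\mathcal P_i$ of $V$ and integral functions $\phi_i$. The value $\phi_i(v)$ is always at least the capacity of the edges at $v$ that join different parts of $\mathcal P_i$. Let $\mathcal P_0$ consist of singletons, and let $\phi_0(v)=a(\partial v)$.

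Suppose $\phi=\phi_i$ is nonzero. Apply Lemma 2.3. Let $f(v)=a(F\cap\partial v)$ and $\nu=\phi-\phi'+2f$. Then $\nu(V)\le\phi(V)/6$. With one minimum cut computation, find a set $U$ minimizing

$$a(\partial U)+\phi'(U)/2-\nu(U).$$

Write $a(X,Y)$ for the capacity between disjoint sets $X$ and $Y$. Compare $U$ with the empty set, and with $U\cup D$ for $D\subseteq V-U$. This gives

$$a(\partial U)+\phi'(U)/2\le\nu(V), \tag{3}$$

$$\nu(D)+a(D,U)\le a(D,V-U-D)+\phi'(D)/2 . \tag{4}$$

Let $\mathcal P_{i+1}$ agree with $\mathcal P_i$ on $U$ and with $\mathcal Q$ on $V-U$, with no part meeting both sets. Let $\phi_{i+1}(v)$ be $a(\partial U\cap\partial v)$, plus $\phi(v)$ if $v\in U$, or plus $f(v)$ if $v\notin U$. This maintains the lower bound on $\phi_{i+1}$.

By (3),

$$\phi_{i+1}(V)\le2a(\partial U)+\phi'(U)+\nu(V)\le3\nu(V)\le\phi_i(V)/2 .$$

So $\phi_J=0$ for some $J=O(\ell)$. Since the graph is connected, $\mathcal P_J=\{V\}$. Let $\mathcal C$ consist of $V$ and, for each $i<J$, the parts of the common refinement of $\mathcal P_i$ and $\mathcal P_{i+1}$. Each vertex lies in at most $J+1$ sets, and the time is as claimed.

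To show that $\mathcal C$ is an $h$-family, we first prove that for every $D\subseteq V$,

$$\phi_{i+1}(D)\le\phi_i(D)+3a(\partial D). \tag{5}$$

Let $D'=D\cap U$ and $D''=D-U$. Since $a(D',V-U)\le a(\partial D)+a(D'',U)$,

$$\phi_{i+1}(D)\le\phi(D')+a(\partial D)+f(D'')+2a(D'',U).$$

By (4) the last two terms sum to at most $2a(\partial D)+\phi'(D'')$. This proves (5).

Now fix $S$. Put $S_0=S$. At step $i$ take $S'$ from Lemma 2.3(*ii*), and put

$$S_{i+1}=(S_i\cap U)\cup(S'-U),\qquad D_i=(S\oplus S')-U .$$

By induction $S_i$ is a union of parts of $\mathcal P_i$, and $S\oplus S_{i+1}\subseteq D_0\cup\dots\cup D_i$.

An edge from $D_i$ to $V-U-D_i$ lies in $\partial S$ or in $\partial S'\subseteq F$. So these edges have capacity at most $a(\partial S)+f(D_i)$. Substituting in (4) gives

$$(\phi-\phi')(D_i)+f(D_i)+a(D_i,U)\le(1+h_0/2)\,a(\partial S).$$

It follows that $\phi_i(D_i)$ and $a(\partial D_i)$ are both at most $3h_0a(\partial S)$. Then (5) gives $\phi_j(D_i)=O(Jh_0)\,a(\partial S)$ for every $j\ge i$.

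Finally, $\mathbf 1_S=\mathbf 1_{S_J}+\sum_{i<J}(\mathbf 1_{S_i}-\mathbf 1_{S_{i+1}})$, where $S_J$ is $V$ or empty. The $i$th difference is a signed sum of those parts of the $i$th refinement that lie in $S_i\oplus S_{i+1}$. The cuts of these parts have total capacity at most

$$(\phi_i+\phi_{i+1})(D_0\cup\dots\cup D_i)=O(J^2h_0)\,a(\partial S).$$

So $h=O(J^3h_0)$ suffices. ∎

## 3. Weighted matching.

A *complete matching* is a set of disjoint edges that covers every vertex. This section shows how to find one of maximum weight in $O((m\log^cn+n^{1+o(1)})\log N)$ time.

It costs nothing to treat a more general problem. The bipartite graph has vertex sets $V_1,V_2$ and weights $w$. Each vertex has an integral *requirement* $b_v$, $1\le b_v\le N$, and $b(V_1)=b(V_2)$. A *solution* is a vector $x\ge0$ on the edges with $x(\partial v)=b_v$ for all $v$. We seek an integral solution of maximum weight. Complete matching is the case $b=1$. Let $L=\lg nN$.

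Dual variables $y$ give edge $ij$ the *slack* $s_{ij}=y_i+y_j-w_{ij}$. They are *dominating* if $s\ge0$. Every solution satisfies $x\cdot s=b\cdot y-w\cdot x$. Hence any two solutions and any two slack vectors satisfy

$$x\cdot s+x'\cdot s'=x\cdot s'+x'\cdot s. \tag{6}$$

Let $K=10^4$ and $\mu>0$. A solution $x$ and dominating duals $y$ form a *$\mu$-pair* if

$$x_es_e\ge\mu\ \text{ for every edge }e,\qquad\text{and}\qquad x\cdot s\le Km\mu .$$

This is the wide neighborhood of the central path (Kojima et al., 1989). One scale of the algorithm turns a $\mu$-pair into a $\mu/2$-pair. We assume that the graph is connected, as the initialization will ensure.

A scale starts by finding a sparse solution to stand in for $x$. Bernstein et al. (2025) also rely on sparse flows to make a cut-matching game deterministic. Here the sparse answers in the game need not be embedded in the capacities $x$ at all.

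**Lemma 3.1.** Let $x>0$ be a solution and $s\ge0$ a slack vector, with dyadic entries of at most $\ell\ge\lg n$ bits. In $(m+n^{1+o(1)})\ell^{O(1)}$ time one can find a solution $\hat x$ such that

(*i*) $\hat x$ has $n\ell^{O(1)}$ nonzero entries, each dyadic with $\ell+O(\log n\ell)$ bits;

(*ii*) $\hat x\cdot s\le x\cdot s$;

(*iii*) $x(\partial S)\le\ell^{O(1)}\hat x(\partial S)$ for every $S\subseteq V$.

**Proof.** We *retire* the mass of $x$ in stages. Let $a\le x$ be the part not yet retired, and let $Z$ be its total.

A stage chooses the power of two $\theta$ with $Z/(2n)<\theta\le Z/n$. It places $\lceil a(\partial v)/\theta\rceil$ tokens at each vertex $v$. The number $k$ of tokens is $O(n)$, and $k\theta\le3Z$. At each vertex, fill the tokens in turn with the mass of the incident edges, at most $\theta$ to a token, splitting an edge when necessary. This gives a bipartite multigraph on the tokens. It has at most $m+k$ edges, which we call *pieces*.

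Play the game of Lemma 2.2 with $\beta=1/24$. The opponent stops if the pieces joining different parts have total mass at most $Z/2$. The pieces inside parts are then retired, and the stage ends.

Otherwise the opponent reduces the pieces joining different parts to a forest, using the costs $s$. The forest has fewer than $k$ edges, and its mass exceeds $k\theta/6$. So its edges of mass at least $\theta/12$ have total mass at least $k\theta/12$. Each token still meets mass at most $\theta$. Hence a maximal matching of these edges has at least $k/24$ pairs. The opponent returns it.

Each such round also produces a sparse solution. Let $x'$ be the mass of the pieces joining different parts, and $z$ the mass of the forest, both viewed as vectors on the original edges. They have the same sum at each vertex, and $z\cdot s\le x'\cdot s$. Reduce $x-x'$ to a forest and add $z$. The result is a solution with $O(n)$ nonzeros. It is at least $z$ on every edge, and it costs at most $x\cdot s$.

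Stop when $Z$ is at most half the smallest entry of $x$. This takes $O(\ell)$ stages, and at least half of each $x_e$ has then been retired. At least one solution has been produced, since the first partition consists of singletons. Repeat some of the solutions to bring their number to the next power of two, and let $\hat x$ be their average. Properties (*i*) and (*ii*) and the time bound follow.

For (*iii*), consider one stage, and identify $S$ with its set of tokens. The retired pieces in part $P$ that cross $S$ have mass at most $\theta\min(|P\cap S|,|P-S|)$. Each edge of $W$ comes from a forest edge of mass at least $\theta/12$. So by (2), the mass retired from $\partial S$ is at most

$$(\log n)^{O(1)}\,\theta\,|\partial_WS|\le(\log n)^{O(1)}\sum_{\text{rounds}}z(\partial S).$$

Summing over the stages gives (*iii*). ∎

Now let $x,y$ be a $\mu$-pair. Write $g=x\cdot s$ and $\Delta=Km\mu$, so that $m\mu\le g\le\Delta$. Find $\hat x$ by Lemma 3.1. Its support is connected, by (*iii*). Scale $\hat x$ to integers and apply Lemma 2.4, to get an $h$-family $\mathcal C$ for the capacities $\hat x$. Take $h$ large enough that also $x(\partial S)\le h\,\hat x(\partial S)$ for all $S$.

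For a vertex set $C$, let $\chi_C$ be $+1$ on $C\cap V_1$, $-1$ on $C\cap V_2$, and 0 elsewhere. For an edge $e=ij$ put $\chi_C(e)=\chi_C(i)+\chi_C(j)$. This is $\pm1$ on $\partial C$ and 0 on the other edges. We look for new edge values $x_eu_e$ and new duals $y+\sum\alpha_C\chi_C$. A variable $t_e$ stands for the ratio of the new slack to the old.

The natural constraints on these unknowns contain long sums. We break the sums up with trees. Fix a balanced binary tree whose leaves are all the edges. For each $C\in\mathcal C$ other than $V$, fix another whose leaves are the edges of $\partial C$. Identify each node with its set $I$ of leaves. *System $\Sigma$* has four groups of constraints.

($\Sigma1$) For every edge, $u_e\ge1/8$ and $t_e\ge1/8$. If $x_es_e<50\mu$ then also $u_e+t_e\ge7$.

($\Sigma2$) The first tree has variables $r_I$. At a leaf, $r_e=u_e+t_e$. At any other node, $r_I$ is the average of the variables of its children, where child $J$ has weight $\sum_{e\in J}x_es_e$. The root variable is at most $1+\Delta/(4g)$.

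($\Sigma3$) The tree of $C$ has variables $p_{C,I}$. At a leaf, $p_{C,e}=\chi_C(e)u_e$. At any other node, $p_{C,I}$ is the average of the variables of its children, where child $J$ has weight $x(J)$. The root variable equals $b\cdot\chi_C/x(\partial C)$.

($\Sigma4$) The tree of $C$ also has variables $q_{C,I}$. For each child $J$ of $I$, $q_{C,J}=(x(J)/x(I))\,q_{C,I}$. For every edge,

$$t_e=1+\frac{\mu}{x_es_e}\sum_{C:\,e\in\partial C}\chi_C(e)\,q_{C,e}.$$

Write each equation as two inequalities. An edge lies in at most $2h$ of the cuts. So $\Sigma$ has $O(hm)$ rows and columns, each with $O(h)$ nonzeros. All coefficients have magnitude at most 1. All constant terms are $O(1)$; for ($\Sigma3$) this holds because $b\cdot\chi_C=\sum_e\chi_C(e)x_e$.

**Lemma 3.2.** System $\Sigma$ is satisfied by a vector of $\ell_1$ norm $O(h^2m\log m)$.

**Proof.** A positive solution exists. So some positive solution $x^\circ$ maximizes $w\cdot x^\circ+800\mu\sum_e\ln x^\circ_e$. Its Lagrange multipliers $y^\circ$ have slacks with $x^\circ_es^\circ_e=800\mu$. As in (Wice, 2026), we move only part of the way to this target. Put

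$$x^*=(x+7x^\circ)/8,\qquad y^*=(y+7y^\circ)/8,\qquad u_e=x^*_e/x_e,\qquad t_e=s^*_e/s_e .$$

Clearly $u_e,t_e\ge1/8$. If $x_es_e<50\mu$, the inequality of arithmetic and geometric means gives $u_e+t_e\ge\frac78\cdot2\sqrt{800/50}=7$. So ($\Sigma1$) holds.

By (6), $x^\circ\cdot s+x\cdot s^\circ=g+800m\mu$. Hence

$$\sum_ex_es_e(u_e+t_e)=x^*\cdot s+x\cdot s^*=g+g/8+700m\mu\le g+\Delta/4 . \tag{7}$$

Define the variables $r$ and $p$ upward from the leaves. Then (7) is the root condition of ($\Sigma2$). The root conditions of ($\Sigma3$) hold because $x^*$ is a solution.

Since $x_es_e\ge\mu$, (7) also gives $\sum(u_e+t_e)\le2Km$. The variables at one depth of a tree have $\ell_1$ norm at most that of the leaves. So the variables $r$ and $p$ have norm $O(hm\log m)$.

It remains to define $q$. Let $\pi_v=\chi_V(v)(y^*_v-y_v)$. For $e=ij$ we have $|\pi_i-\pi_j|=|s^*_e-s_e|\le s^*_e+s_e$. Because $\hat x$ is a solution, (6), (7) and Lemma 3.1(*ii*) give

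$$\hat x\cdot s^*=\hat x\cdot s+x\cdot s^*-g\le x\cdot s^*\le2\Delta .$$

Thus $\sum\hat x_{ij}|\pi_i-\pi_j|\le3\Delta$. By property (A), $y^*-y=\sum\alpha_C\chi_C$ with

$$\sum|\alpha_C|\,x(\partial C)\le h\sum|\alpha_C|\,\hat x(\partial C)\le3h^2\Delta .$$

The term for $C=V$ changes no slack. Put $q_{C,I}=\alpha_Cx(I)/\mu$ for the other sets. Then ($\Sigma4$) holds, and these variables have norm $O(h^2(\Delta/\mu)\log m)=O(h^2m\log m)$. ∎

Let $\xi=1/(100h^2)$ and $\epsilon=\xi/(3h(\lceil\lg m\rceil+2))$. The following procedure carries out one scale. Its input is a $\mu$-pair.

**Procedure** $H(x,y,\mu)$.

*Step 1.* Find the sparse solution $\hat x$ and the family $\mathcal C$.

*Step 2.* Use Lemma 2.1, with $R=O(h^2m\log m)$, to satisfy system $\Sigma$ to within $\epsilon$.

*Step 3.* Set $\tilde x_e=x_eu_e$. For each $C\ne V$ choose a dyadic number $\alpha_C$ with $|\alpha_Cx(\partial C)/\mu-q_{C,\partial C}|\le\epsilon$. Set $y'=y+\sum\alpha_C\chi_C$.

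*Step 4.* By a maximum flow computation on the support of $\hat x$, find $f$ such that $|f_e|\le\hat x_e/32$ for every edge and $(\tilde x+f)(\partial v)=b_v$ for every vertex.

*Step 5.* Return $x'=\frac{31}{32}(\tilde x+f)+\frac1{32}\hat x$ and $y'$.

**Lemma 3.3.** The vector $f$ of Step 4 exists, and procedure $H$ returns a $\mu/2$-pair.

**Proof.** Every tree equation takes an average or multiplies by a number at most 1. So each level of a tree adds at most $\epsilon$ to the error. The equation for $t_e$ combines at most $2h$ such errors. Let $s'$ be the slacks of $y'$. The choice of $\epsilon$ gives

$$|s'_e/s_e-t_e|\le\xi, \tag{8}$$

$$\Bigl|\sum_e\chi_C(e)\tilde x_e-b\cdot\chi_C\Bigr|\le\xi\,x(\partial C), \tag{9}$$

$$\tilde x\cdot s+x\cdot s'\le g+\Delta/4+2\xi g . \tag{10}$$

Here (8) comes from ($\Sigma4$), (9) from ($\Sigma3$), and (10) from ($\Sigma2$) together with (8).

Put $\rho_v=\chi_V(v)(b_v-\tilde x(\partial v))$. Then $\rho(V)=0$, and (9) gives $|\rho(C)|\le\xi h\,\hat x(\partial C)$. By property (B), $|\rho(S)|\le\hat x(\partial S)/100$ for every $S$. By the max-flow min-cut theorem, some flow has net outflow $\rho_v$ at each $v$ and respects the undirected capacities $\hat x/32$. Count flow from $V_1$ to $V_2$ as positive. This is the required $f$.

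The vector $x'$ has the correct vertex sums, and

$$\tfrac{31}{32}\tilde x\le x'\le\tilde x+\hat x/16 .$$

By ($\Sigma1$) and (8), both $x'_e/x_e$ and $s'_e/s_e$ are at least $1/10$. So $x'$ is a solution and $y'$ is dominating.

If $x_es_e\ge50\mu$ then $x'_es'_e\ge\mu/2$. Otherwise the two ratios sum to at least 6. Their product is then more than $1/2$, and again $x'_es'_e\ge\mu/2$.

Finally, (6), (10) and Lemma 3.1(*ii*) give

$$x'\cdot s'=x'\cdot s+x\cdot s'-g\le\Delta/4+2\xi g+g/16\le\Delta/2 .\qquad∎$$

To get a first pair we enlarge the graph. Let $B=b(V_1)$ and $\Omega=2BN+1$. Add a new vertex to each side, with requirement $2B$. Join the two new vertices by an edge of weight 0. Join each new vertex to every old vertex on the other side, by a *penalty edge* of weight $-\Omega$. The enlarged graph is connected and has $m+n+1$ edges.

An integral solution that uses a penalty edge weighs less than $-BN$. So an optimum integral solution avoids the penalty edges exactly when the given problem is feasible. In that case it is optimum for the given problem.

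Let $Z$ be the least power of two with $Z\ge B\Omega$. For an old vertex let $d_v$ be one more than its original degree. For a new vertex let $d_v=2$. Let $y_v$ be the least power of two with $y_v\ge Zd_v/b_v$. Every $y_v$ is at least $\Omega$, so each slack $s_{ij}$ lies between $\frac12$ and $\frac32$ times $y_i+y_j$.

On an old edge let $x_{ij}$ be the largest power of two that is at most $Z/(2(y_i+y_j))$. The old edges then use at most half of the requirement of each old vertex. Put the rest on its penalty edge. The edge joining the new vertices completes the solution, with a value in $[B,2B]$.

The product $x_es_e$ lies in $[Z/8,Z]$ on an old edge, in $[Z/4,6Zd_v]$ on the penalty edge at $v$, and in $[2Z,8Z]$ on the last edge. The products sum to at most $13Z(m+n+1)$. Thus $x,y$ is a $Z/8$-pair on the enlarged graph.

**Lemma 3.4.** In $(m+n^{1+o(1)})L^{O(1)}$ time a deterministic algorithm either reports that there is no solution, or finds an optimum integral solution $x$ and dominating duals $y$ with $b\cdot y<w\cdot x+1$.

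**Proof.** Start from the pair above, and repeat procedure $H$ until $x\cdot s<1$. This takes $O(L)$ scales. Then reduce $x$ to a forest, using the costs $s$. A solution supported on a forest is integral, as is seen by removing leaves. Its weight exceeds $b\cdot y-1$, so it is optimum.

If it uses a penalty edge, report that there is no solution. Otherwise discard the two new vertices. Their requirements are equal and their duals have nonnegative sum, so this does not increase $b\cdot y$.

For the time we must bound the sizes of the numbers. An entry of $x$ or $s$ falls by a factor of at most 10 in a scale. Also $x\le2B$ and $x\cdot s\le Km\mu$. So all these entries lie between $2^{-O(L)}$ and $2^{O(L)}$. The coefficients $\alpha_C$ have magnitude $2^{O(L)}$ and can be chosen with $O(L)$ bits. Each scale lengthens the entries of $x$ by $O(L)$ bits, since $f$ can be taken on a dyadic grid common to $\tilde x$ and $\hat x/32$. So all numbers have $\ell=O(L^2)$ bits, and $h=L^{O(1)}$.

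By Lemmas 3.1 and 2.4, Step 1 takes $(m+n^{1+o(1)})L^{O(1)}$ time. By Lemmas 3.2 and 2.1, Step 2 takes $(m+n)L^{O(1)}$ time, as do Steps 3 and 5. Step 4 works on $nL^{O(1)}$ edges and takes $n^{1+o(1)}L^{O(1)}$ time. ∎

For matching, the weight scaling of Gabow (1984) reduces the dependence on $N$ to one logarithm. Use Lemma 3.4 with zero weights to check that a complete matching exists. Shift the weights into $[0,2N]$, and expose their bits one at a time, most significant first. Maintain integral dominating duals whose sum exceeds the current optimum by at most $n+1$. Initially the weights and duals are 0.

When a bit is exposed, double all the duals and add 1 on $V_1$. They remain dominating, and their sum exceeds the new optimum by at most $4n$. Apply Lemma 3.4 with $b=1$ and the weights $-\min(s_e,4n+1)$. An optimum matching has total slack at most $4n$, so the truncation changes neither the optimum matchings nor their total slack.

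Round the returned duals up, and add them to $y$. The result is dominating, because truncation only raised weights. Its sum exceeds the optimum by at most $n+1$. The matching found for the last bit is the answer. There are $O(\log N)$ calls, each with $L=O(\log n)$, and the accumulated duals have $O(\log nN)$ bits. We have proved the main result.

**Theorem 3.1.** Let a bipartite graph have integral weights of magnitude at most $N$. A deterministic algorithm finds a maximum weight complete matching, or reports that no complete matching exists, in $O((m\log^cn+n^{1+o(1)})\log N)$ time. Here $c$ is an absolute constant. If $m\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$, the time is $O(m\log^cn\log N)$. ∎

The matching need not be required to be complete. Following Gabow (1984), take two copies of the graph, and join the two copies of each vertex by an edge of weight 0. This graph is bipartite. A maximum weight complete matching restricts to a maximum weight matching in each copy.

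**Corollary 3.1.** A maximum weight matching in a bipartite graph with integral weights can be found deterministically within the time bounds of Theorem 3.1. ∎

## 4. Transportation and network flow.

In the *transportation problem* the vertices of $V_1$ have supplies, the vertices of $V_2$ have demands, and the edges have costs but no capacities. This is the problem of Lemma 3.4, with costs in place of negated weights.

Next consider a directed graph with a source $s$ that no edge enters and a sink $t$ that no edge leaves. Every other vertex $i$ has a positive integral capacity $c_i$. The edges have integral costs, possibly negative, and no capacities. We want a minimum cost flow of a given positive integral value $v$.

The usual splitting of vertices reduces this to transportation. Replace each $i\ne s,t$ by vertices $i_1,i_2$, both with requirement $c_i$, joined by an edge of weight 0. Add $s_1$ and $t_2$, both with requirement $v$. Replace each edge $jk$ by an edge $j_1k_2$ whose weight is the negated cost. The value on $i_1i_2$ is the unused capacity of $i$. So solutions correspond to flows of value $v$, and maximum weight corresponds to minimum cost.

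**Theorem 4.1.** Suppose all numbers in the input are integers of magnitude at most $N$. The transportation problem, and the minimum cost flow problem with capacities on vertices only, can be solved deterministically in $(m+n^{1+o(1)})\log^{O(1)}(nN)$ time. ∎

General edge capacities are not covered by this bound. Modeling them with extra vertices makes the second term $m^{1+o(1)}$. Treating them directly defeats Lemma 3.1, since reducing to a forest can overload an edge.

## 5. Conclusion.

Weighted bipartite matching with integral weights can be solved in near-linear time without randomization, provided the graph has at least $n^{1+\epsilon}$ edges. The exponent $c$ is large, and no attempt has been made to reduce it.

The term $n^{1+o(1)}$ comes entirely from expander decompositions and maximum flows on graphs with $\tilde O(n)$ edges. Whether it can be replaced by $\tilde O(n)$ remains open. So does the extension to general edge capacities.
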